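# Fast Rates for Nearest Neighbor Classifiers in Every Dimension: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the error of the $k$-nearest neighbor classifier under logistic regression with a normal design. Yang and Zhang proved that, with $k$ proportional to the sample size $n$, it attains the minimax excess risk $d/n$ when the dimension satisfies $d\ge C\log n$. We give a short, self-contained proof of both halves of their theorem. The upper bound reflects the data in the decision boundary and bounds the Gaussian mass left uncancelled. The lower bound reflects the parameter and compares two hypotheses at each test point. No normal approximation is involved, so the upper bound holds for every $d\ge1$, as Yang and Zhang conjectured.

## 1 Introduction

Worst-case guarantees for nearest neighbor methods need a sample size exponential in the dimension, yet on particular distributions these methods learn much faster. Which properties of a distribution are responsible, and how much machinery does it take to prove the fast rate?

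We consider these questions for binary classification. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)\in\mathbb R^d\times\{0,1\}$, one builds a classifier $\hat f$, judged by the risk $R(f)\triangleq\mathbb P[f(X)\ne Y]$. With $\eta(x)\triangleq\mathbb P[Y=1\mid X=x]$, the smallest risk $R^*$ is attained by $f^*(x)=\mathbf 1\{\eta(x)\ge1/2\}$. Conditioning on the test point gives

$$
\mathbb E R(\hat f)-R^*=\int|2\eta(x)-1|\;\mathbb P[\hat f(x)\ne f^*(x)]\,P_X(\mathrm dx).\tag{1}
$$

Let $\mathcal L_d$ be the family of logistic models

$$
X\sim\mathcal N(0,I_d),\qquad \eta(x)=\frac1{1+e^{-x^\top\theta}},\qquad\theta\in S^{d-1}.\tag{2}
$$

The main result of Yang and Zhang [YZ25, Theorem 3] states that there are constants $c_0,c,c',C>0$ such that, for $k=\lfloor c_0n\rfloor$ and $d\ge C\log n$, the $k$-nearest neighbor ($k$-NN) classifier is minimax optimal:

$$
\sup_{P\in\mathcal L_d}\mathbb ER(\hat f^{\mathsf{NN}}_{n,k})-R^*\le\frac{cd}n,
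\qquad
\inf_{\hat f}\sup_{P\in\mathcal L_d}\mathbb ER(\hat f)-R^*\ge\frac{c'd}n.\tag{3}
$$

The second inequality is understood for $d\lesssim n$, since an excess risk cannot exceed one. This paper reproves (3) without using any result of [YZ25].

### 1.1 Contributions

**A short proof of the fast rate.** The upper bound follows from one inequality for the average label in a ball (Lemma 1). It holds for every center, radius and dimension, so no exceptional test points or radii need separate treatment.

**No condition on the dimension.** Theorem 1 holds for all $d\ge1$, which settles the conjecture in [YZ25, Remark 5]. It also allows every $c_0\in(0,1)$, where the earlier proof takes $c_0<1/12$.

**A direct lower bound.** Theorem 2 bounds the integrand of (1) by a two-point test, with no reduction to parameter estimation.

**Connection to previous results.** The only earlier proof of (3) that we know is the original one. We keep two of its ideas: splitting $X$ into a signal coordinate and independent noise, and using the oddness of the link to show that every ball favors the Bayes label of its center. The other steps are replaced as follows.

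| Step | [YZ25] | This paper |
|---|---|---|
| Error at a test point | Conditional law of order statistics, two Chernoff bounds for the radius, a binomial tail bound | One bounded differences inequality |
| Signal in a ball | A local limit theorem proved by Fourier inversion, a Berry–Esseen bound, Mills' ratio, two signal regimes | One use of the Gaussian Cheeger inequality, proved here in a few lines |
| Integration over test points | Majorizing function, margin condition, peeling, Bernstein's inequality | A one-dimensional integral |
| Lower bound | Reduction to estimating $\theta$, then the Fano-type bound of [HM24] | A reflection and Pinsker's inequality |

### 1.2 Background on Nearest Neighbor Classifiers

Let $Y_{(i)}(x)$ be the label of the $i$th closest observation to $x$ in Euclidean distance. The $k$-NN classifier is the majority vote

$$
\hat f^{\mathsf{NN}}_{n,k}(x)\triangleq\mathbf 1\Big\{\sum_{i=1}^kY_{(i)}(x)\ge k/2\Big\}.
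$$

Distance ties have probability zero throughout this paper, and we break them by index.

The classical analysis takes $k/n\to0$, so that $\eta$ is nearly constant on the ball containing the neighbors. Under smoothness and margin conditions it gives rates of the form $n^{-\Theta(1/d)}$ [AT07, CD14]. When $k\asymp n$ the ball does not shrink, and its average label does not estimate $\eta(x)$. The vote is still correct if that average lies on the correct side of $1/2$ by more than the sampling error.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for the open ball, and $\phi$ for the standard normal density. The minimum of $a$ and $b$ is $a\wedge b$. For $1\le k<n$, put

$$
\kappa\triangleq\frac{k(n-k)}{n(n+1)}.
$$

Under (2), let $\Pi_\perp\triangleq I-\theta\theta^\top$ and $g(t)\triangleq\tanh(t/2)$, so that $2\eta(x)-1=g(x^\top\theta)$. The function $g$ is odd and increasing, and its concavity on $[0,\infty)$ gives

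$$
g(t)\le t/2\quad(t\ge0),\qquad g(t)\ge 2t/5\quad(0\le t\le1).\tag{4}
$$

## 2 Pointwise Error Probabilities

We first reduce the error at a test point to a property of the distribution. Define the mass of a ball, and its *signal* in favor of the Bayes label, by

$$
p_r(x)\triangleq P_X(B_r(x)),\qquad
m_r(x)\triangleq(2f^*(x)-1)\,\mathbb E\big[(2Y-1)\mathbf 1\{X\in B_r(x)\}\big].
$$

**Proposition 1.** *Let $1\le k<n$, and suppose $\|X-x\|$ has a continuous distribution. If, for some $a\ge0$ and $\beta\ge1$,*

$$
m_r(x)\ge a\,\big[p_r(x)(1-p_r(x))\big]^\beta\qquad\text{for all }r>0,
$$

*then*

$$
\mathbb P[\hat f^{\mathsf{NN}}_{n,k}(x)\ne f^*(x)]\le\exp\big(-na^2\kappa^{2\beta}/2\big).
$$

One observation moves the signed vote by at most two, so the vote concentrates around its mean. That mean is $n$ times an average of the signals $m_r(x)$. Appendix B gives the proof.

## 3 Fast Rates for the Logistic Regression Model

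### 3.1 Upper Bound in Every Dimension

**Theorem 1.** *For all $d\ge1$ and $1\le k<n$,*

$$
\sup_{P\in\mathcal L_d}\mathbb ER(\hat f^{\mathsf{NN}}_{n,k})-R^*\le\frac{2\cdot10^4}{\kappa^{8}}\cdot\frac dn.
$$

Fix any $c_0\in(0,1)$. If $k=\lfloor c_0n\rfloor\ge1$, then $k\ge c_0n/2$ and $n-k\ge(1-c_0)n$, so $\kappa\ge c_0(1-c_0)/4$. If $c_0n<1$, every classifier has excess risk at most $1\le d/(c_0n)$. Theorem 1 therefore gives the first inequality in (3) for all $d$ and $n$.

**Proof Sketch.** The theorem follows by inserting the next lemma into Proposition 1 and integrating.

**Lemma 1.** *Under (2), for every $r>0$ and every $x$ with $x^\top\theta\ne0$,*

$$
m_r(x)\ge\frac{|x^\top\theta|}{100\sqrt{d+\|x\|^2}}\,\big[p_r(x)(1-p_r(x))\big]^4.
$$

To see why, pair each point with its mirror image in the decision boundary. Their expected votes cancel unless exactly one of them lies in the ball, in which case that point favors $f^*(x)$. Away from the boundary, the uncancelled points form a crescent of thickness at least of order $|x^\top\theta|/r$. The following classical form of Gaussian isoperimetry turns thickness into mass.

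**Lemma 2** (Gaussian Cheeger inequality). *Let $\gamma=\mathcal N(0,I_d)$, and let $A,A'\subseteq\mathbb R^d$ be Borel sets at distance at least $\delta>0$. Then*

$$
1-\gamma(A)-\gamma(A')\ge\delta\,\gamma(A)\gamma(A').
$$

Both lemmas and the theorem are proved in Appendix C.1.

**Remark 1** (Other links). The proof of Theorem 1 uses only that $g$ is odd, nondecreasing and satisfies (4). With different constants, it applies to any such link with $g(t)\asymp t$ near zero, including the probit link.

### 3.2 Minimax Lower Bound

**Theorem 2.** *For all $d\ge2$ and $n\ge1$,*

$$
\inf_{\hat f}\sup_{P\in\mathcal L_d}\mathbb ER(\hat f)-R^*\ge\frac1{1440}\Big(\frac dn\wedge1\Big).
$$

This gives the second inequality in (3), because $d\ge C\log n$ forces $d\ge2$ when $C\ge2$ and $n\ge2$. The case $d=1$ must be excluded: there $\theta=\pm1$ can be identified with exponentially small error.

**Proof Sketch.** Draw $\theta$ uniformly from the sphere and fix a test point $x$. Reflecting $\theta$ in the hyperplane orthogonal to $x$ preserves the prior and reverses the Bayes label of $x$. It moves $\theta$ by only $2|x^\top\theta|/\|x\|$, which the sample cannot reliably detect when $|x^\top\theta|\lesssim\sqrt{d/n}$. These test points contribute order $d/n$ to (1). Appendix C.2 gives the proof.

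## 4 Conclusions and Discussions

Two properties of the logistic model account for the fast rate. Reflection symmetry fixes the sign of the signal in a ball, and isoperimetry bounds its size from below. The dimension enters only through the radius of the ball, which is typically of order $\sqrt d$.

We have not optimized the dependence on $k/n$. In particular, Theorem 1 does not give the rate $d/k$ for $k\ll n$ that is discussed in [YZ25, Remark 3]. The multiphase results of that paper concern a design without reflection symmetry and are outside our scope.

## Appendix A. Additional Related Works

**Nearest neighbors.** Chaudhuri and Dasgupta [CD14] analyze $k$-NN through averages of $\eta$ over balls of prescribed mass, and [YZ25] applies this viewpoint to balls of constant mass. Bounded differences are a standard tool for proving strong consistency of nearest neighbor rules [DGL96, Chapter 11]. The recent work [YSL26] obtains fast rates by a different route, strengthening the margin condition.

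**Gaussian inequalities and lower bounds.** Lemma 2 is not new. Its proof below is the rotation argument of Maurey and Pisier [Pis86]; see [BV24] for a recent account. Averaging two-point bounds over test points is in the spirit of Assouad's lemma, as used in [AT07]. The quadratic bound on the logistic Kullback–Leibler divergence is standard and also appears in [HM24].

## Appendix B. Proofs for Section 2

We use the bounded differences inequality [McD89]. If $V$ is a function of $n$ independent variables, and changing any one of them changes $V$ by at most $2$, then $\mathbb P[V\le\mathbb EV-u]\le e^{-u^2/(2n)}$ for all $u\ge0$.

*Proof of Proposition 1.* Let

$$
V\triangleq(2f^*(x)-1)\sum_{i=1}^k(2Y_{(i)}(x)-1).
$$

An error at $x$ implies $V\le0$. Whatever the value of the $i$th observation, the $k$ neighbors consist of the $k-1$ nearest among the other observations and one further point. Changing that observation therefore changes $V$ by at most $2$.

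Let $\hat r$ be the $k$th smallest of $\|X_1-x\|,\dots,\|X_{n-1}-x\|$. It is independent of $(X_n,Y_n)$, and almost surely $X_n$ is one of the $k$ neighbors exactly when $X_n\in B_{\hat r}(x)$. By exchangeability, $\mathbb EV=n\,\mathbb E\,m_{\hat r}(x)$.

The mass $\hat p\triangleq p_{\hat r}(x)$ is the $k$th smallest of $n-1$ independent uniform variables. Hence $\hat p\sim\mathrm{Beta}(k,n-k)$ and $\mathbb E[\hat p(1-\hat p)]=\kappa$. The hypothesis and Jensen's inequality give $\mathbb EV\ge na\kappa^\beta$. Taking $u=\mathbb EV$ completes the proof. ∎

## Appendix C. Proofs for Section 3

### C.1 Proofs for Section 3.1

*Proof of Theorem 1.* Put $\lambda\triangleq n\kappa^8/(2\cdot10^4)$. Lemma 1 and Proposition 1 give

$$
\mathbb P[\hat f^{\mathsf{NN}}_{n,k}(x)\ne f^*(x)]\le\exp\Big(-\lambda\frac{(x^\top\theta)^2}{d+\|x\|^2}\Big).
$$

Let $T\triangleq X^\top\theta\sim\mathcal N(0,1)$ and $L\triangleq d+\|\Pi_\perp X\|^2$. These are independent, and $\mathbb EL=2d-1$. Since $\frac{T^2}{L+T^2}\ge\frac12\wedge\frac{T^2}{2L}$, it follows from (1) and (4) that

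$$
\begin{aligned}
2\big(\mathbb ER(\hat f^{\mathsf{NN}}_{n,k})-R^*\big)
&\le e^{-\lambda/2}\,\mathbb E|T|+\phi(0)\,\mathbb E\int_{\mathbb R}|t|e^{-\lambda t^2/(2L)}\,\mathrm dt\\
&\le\frac1\lambda+\frac{2\phi(0)\,\mathbb EL}{\lambda}\le\frac{2d}\lambda .
\end{aligned}
$$

The last line uses $\lambda e^{-\lambda/2}\le1$, $\mathbb E|T|\le1$ and $2\phi(0)\le1$. ∎

*Proof of Lemma 1.* Replacing $(\theta,Y)$ by $(-\theta,1-Y)$ leaves $m_r(x)$ unchanged, so assume $s\triangleq x^\top\theta>0$. Write

$$
p\triangleq p_r(x),\qquad\varepsilon\triangleq\tfrac12p(1-p)\in(0,\tfrac18],\qquad M\triangleq\sqrt{d+\|x\|^2}.
$$

The variables $T\triangleq X^\top\theta$ and $N\triangleq\|\Pi_\perp(X-x)\|^2$ are independent, and $\|X-x\|^2=(T-s)^2+N$.

**Reflection.** Pairing the values $T=t$ and $T=-t$, and using that $g$ is odd, we get

$$
m_r(x)=\int_0^\infty g(t)q(t)\phi(t)\,\mathrm dt,\qquad
q(t)\triangleq\mathbb P\big[(t-s)^2+N<r^2\le(t+s)^2+N\big].
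$$

The event in $q(t)$ becomes thin as $t\to0$, so we fold $|T|$ away from zero:

$$
U\triangleq\varepsilon+\big||T|-\varepsilon\big|.
$$

This is a 1-Lipschitz function of $T$. It is at least $\varepsilon$, and it equals $|T|$ when $|T|\ge\varepsilon$. Since $2\varepsilon\le1/4$, its density at $t>\varepsilon$ is

$$
2\phi(t)+2\phi(2\varepsilon-t)\mathbf 1\{t<2\varepsilon\}\le(2+2e^{1/32})\phi(t)\le5\phi(t).
$$

With $Q\triangleq\mathbb E\,q(U)$, we obtain from (4) that

$$
m_r(x)\ge g(\varepsilon)\int_\varepsilon^\infty q(t)\phi(t)\,\mathrm dt\ge\frac{2\varepsilon}{25}\,Q.\tag{5}
$$

**Two separated sets.** View $U$ and $N$ as functions on $\mathbb R^d$, equipped with $\gamma=P_X$, and define the disjoint sets

$$
A\triangleq\{(U+s)^2+N<r^2\},\qquad A'\triangleq\{(U-s)^2+N\ge r^2\}.
$$

Since $U$ and $N$ are independent, $Q=1-\gamma(A)-\gamma(A')$.

The function $F\triangleq\sqrt{(U-s)^2+N}$ is 1-Lipschitz, being the norm of the 1-Lipschitz map $X\mapsto(U-s,\Pi_\perp(X-x))$. On $A'$ we have $F\ge r$. On $A$ we have $F^2<r^2-4sU\le r^2-4s\varepsilon$, and so

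$$
r-F=\frac{r^2-F^2}{r+F}\ge\frac{2s\varepsilon}r.
$$

The two sets are therefore at distance at least $2s\varepsilon/r$, and Lemma 2 yields

$$
\gamma(A)\gamma(A')\le\frac{r}{2s\varepsilon}\,Q.\tag{6}
$$

**Their masses.** When $|T|\ge\varepsilon$, we have $(U-s)^2\le(T-s)^2\le(U+s)^2$. On this event, a point inside $B_r(x)$ is not in $A'$, and a point outside $B_r(x)$ is not in $A$. As $\mathbb P[|T|<\varepsilon]\le\varepsilon$, it follows that

$$
1-\gamma(A')\ge p-\varepsilon>0,\qquad1-\gamma(A)\ge1-p-\varepsilon>0.
$$

Multiplying these inequalities gives

$$
Q+\gamma(A)\gamma(A')\ge p(1-p)-\varepsilon=\varepsilon.\tag{7}
$$

Markov's inequality gives $1-p\le\mathbb E\|X-x\|/r\le M/r$, so $r\le M/(2\varepsilon)$. Also $2s\varepsilon\le M/(2\varepsilon)$, because $s\le M$. Combining (6) and (7),

$$
Q\ge\frac{2s\varepsilon^2}{r+2s\varepsilon}\ge\frac{2s\varepsilon^3}M .
$$

By (5), $m_r(x)\ge(2\varepsilon)^4s/(100M)$, which is the claim. ∎

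*Proof of Lemma 2.* We may assume that both sets are nonempty. The function $h(z)\triangleq\operatorname{dist}(z,A)\wedge\delta$ is 1-Lipschitz, hence differentiable almost everywhere. It attains its minimum $0$ on $A$ and its maximum $\delta$ on $A'$, so its gradient vanishes on $A\cup A'$ wherever it exists.

Let $Z,Z'$ be independent with law $\gamma$. For each $u$, the vectors $Z_u\triangleq Z\cos u+Z'\sin u$ and $\dot Z_u\triangleq-Z\sin u+Z'\cos u$ are again independent with law $\gamma$. The map $u\mapsto h(Z_u)$ is Lipschitz. By Fubini's theorem, almost surely its derivative is $\nabla h(Z_u)^\top\dot Z_u$ for almost every $u$. Therefore

$$
\begin{aligned}
2\delta\,\gamma(A)\gamma(A')&\le\mathbb E|h(Z')-h(Z)|
\le\int_0^{\pi/2}\mathbb E\big|\nabla h(Z_u)^\top\dot Z_u\big|\,\mathrm du\\
&=\sqrt{\pi/2}\;\mathbb E\|\nabla h(Z)\|\le2\big(1-\gamma(A)-\gamma(A')\big).\qquad∎
\end{aligned}
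$$

### C.2 Proofs for Section 3.2

*Proof of Theorem 2.* Let $P_\theta^n$ be the law of the sample under (2), and let $\Lambda(u)\triangleq\log(1+e^u)$. Since $\Lambda''\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with log-odds $u$ and $v$ is

$$
\Lambda(v)-\Lambda(u)-\Lambda'(u)(v-u)\le(u-v)^2/8.
$$

Thus $\mathsf{KL}(P^n_\theta\|P^n_{\theta'})\le n\|\theta-\theta'\|^2/8$. Pinsker's inequality $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$ [Tsy09, Lemma 2.5] then gives $\mathsf{TV}(P_\theta^n,P_{\theta'}^n)\le\sqrt n\,\|\theta-\theta'\|/4$.

Fix a learning rule $\hat f$, and let $e(\theta,x)$ be the probability under $P^n_\theta$ that $\hat f(x)\ne\mathbf 1\{x^\top\theta\ge0\}$. For $x^\top\theta\ne0$, put

$$
\theta'\triangleq\theta-\frac{2x^\top\theta}{\|x\|^2}\,x\in S^{d-1}.
$$

Then $x^\top\theta'=-x^\top\theta$, so the two parameters give $x$ opposite Bayes labels. Hence

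$$
e(\theta,x)+e(\theta',x)\ge1-\mathsf{TV}(P_\theta^n,P_{\theta'}^n)\ge1-\frac{\sqrt n\,|x^\top\theta|}{2\|x\|}.\tag{8}
$$

Now draw $\theta$ uniformly from $S^{d-1}$, independently of $X\sim\mathcal N(0,I_d)$, and let $T\triangleq X^\top\theta$. Given $X$, the reflection $\theta\mapsto\theta'$ preserves both the uniform law and $|g(T)|$. By (1),

$$
\sup_{P\in\mathcal L_d}\mathbb ER(\hat f)-R^*
\ge\mathbb E\big[|g(T)|\,e(\theta,X)\big]
=\tfrac12\,\mathbb E\big[|g(T)|\,\big(e(\theta,X)+e(\theta',X)\big)\big].\tag{9}
$$

The variable $W\triangleq\|\Pi_\perp X\|^2\sim\chi^2_{d-1}$ is independent of $T\sim\mathcal N(0,1)$. For $d\ge2$, the Paley–Zygmund inequality gives

$$
\mathbb P[W\ge d/4]\ge\mathbb P[W\ge\tfrac12\mathbb EW]\ge\frac{(\mathbb EW)^2}{4\,\mathbb EW^2}=\frac{d-1}{4(d+1)}\ge\frac1{12}.
$$

Let $b\triangleq\frac12\big(\sqrt{d/n}\wedge1\big)$. On the event $\{W\ge d/4,\ |T|\le b\}$ we have $\|X\|\ge\sqrt d/2$, so the right-hand side of (8) at $x=X$ is at least $1/2$. Using (4) and $\phi\ge1/3$ on $[-\frac12,\frac12]$, we conclude that (9) is at least

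$$
\frac12\cdot\frac12\cdot\frac1{12}\int_{-b}^b\frac{2|t|}5\cdot\frac13\,\mathrm dt=\frac{b^2}{360}=\frac1{1440}\Big(\frac dn\wedge1\Big).\qquad∎
$$
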